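# Orthogonal polynomial density estimators which attain the best rate up to the end points

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Consider the density estimators $\sum_{v\le m}a_v\hat c_vp_v(x)$, where the $p_v$ are the orthonormal polynomials of a weight on $[-1,1]$, the $\hat c_v$ are the empirical coefficients, and the multipliers $a_v$ are arbitrary numbers not depending on $x$ or on the sample. The risk is the mean square error, maximized over $x\in[-1,1]$ and over the densities whose restriction to $[-1,1]$ lies in a Hölder ball of order $s>0$.

We prove that no fixed, almost everywhere positive weight attains the minimax rate $n^{-2s/(2s+1)}$, whatever the multipliers. With Jacobi weights depending on $n$, the rate is attainable if and only if both parameters are of exact order $n^{1/(2s+1)}$. For the weights $(1-x^2)^\lambda$, $\lambda\ge0$, we find the order of the smallest risk, uniformly in $n$ and $\lambda$. For the Legendre weight it is $n^{-s/(s+1)}$. A rate optimal Jacobi estimator needs at least a constant times $n^{3/(4s+2)}$ terms, and we construct one with $O(n^{3/(4s+2)}\sqrt{\log n})$ terms.

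## 0. INTRODUCTION AND SUMMARY

### 0.1. Introduction

Density estimation by orthogonal series goes back to Čencov (1962). Watson (1969) studied general multipliers for the empirical coefficients, and Hall (1982) compared the trigonometric and Legendre series on an interval. Viollaz (1989) treated the Jacobi weights $(1-x)^\alpha(1+x)^\beta$. Under mild conditions on $f$, he found that at an interior point the $m$-th partial sum has variance asymptotic to

$$\frac{f(x)}{\pi\sqrt{1-x^2}}\,\frac mn, \qquad [0.1]$$

and that the Cesàro mean has one third of this variance. In his Remarks 3.4.2 and 3.4.3 he observed that [0.1] does not involve $\alpha$ and $\beta$, and that it is unbounded near $\pm1$. The remedy he suggested is to expand on a larger interval, which is of no help when $f$ jumps at the end points.

We ask whether the remedy can be found inside the method. *Is there a weight, and a way of summing the series, for which the estimator has the best rate uniformly on the closed interval?* Formula [0.1] suggests that the Jacobi parameters are irrelevant to this question. We show that they decide it.

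Estimators of other kinds are known to attain the rate, by modifying the kernel according to the position of $x$; see Müller (1991) and Bertin, El Kolei and Klutchnikoff (2019). The closest negative result known to us is that of Bertin and Klutchnikoff (2010). They showed that the beta kernel estimators of Chen (1999), a one-parameter family, are not minimax in $L^p$ for $p\ge4$. Their proof, like ours in Section 2, uses the fact that $(1-x^2)^{-1/2}$ is not square integrable.

Cleanthous et al. (2020) obtained upper bounds for smooth spectral multipliers, including those of a fixed Jacobi system, and noted that the Legendre system has homogeneous dimension two. Our lower bounds hold for all multipliers. In particular they show that the two-dimensional rate $n^{-2s/(2s+2)}$ cannot be improved by any summation of the Legendre series.

Our construction borrows three ideas. Smoothing by a diffusion appears in Botev, Grotowski and Kroese (2010), and signed combinations of bandwidths in Schucany and Sommers (1977). An ultraspherical parameter which grows with the resolution is the basis of the treatment of the Gibbs phenomenon by Gottlieb and Shu (1997). The point here is that large parameters give the Jacobi diffusion a strong inward drift. Averaging over time turns this drift into smoothing near $\pm1$, where the diffusion coefficient vanishes.

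In Section 1 we relate the bias and the variance to the multipliers, for an arbitrary weight. In Section 2 we prove that every fixed weight fails.

Section 3 deals with Jacobi weights. Theorem 3.3.1 gives the order of the smallest risk for $\alpha=\beta\ge0$. Theorem 3.4.1 determines all sequences $\alpha_n,\beta_n>-1$ for which the best rate is attainable, and Theorem 3.4.2 bounds the number of terms from below. Theorem 3.5.1 gives the bounded function which replaces $(1-x^2)^{-1/2}$ in [0.1] when the normalized parameters have positive finite limits.

### 0.2. The Estimator and Its Risk

Let $I=[-1,1]$. A *weight* is an integrable function $\rho$, positive a.e. on $I$. Its orthonormal polynomials are denoted by $p_v$. Given i.i.d. observations $X_1,\dots,X_n$ with density $f$, and real numbers $a_0,\dots,a_m$, put

$$f_n(x)=\frac1n\sum_{j=1}^n\kappa(x,X_j),\qquad \kappa(x,t)=\rho(t)\sum_{v=0}^m a_vp_v(x)p_v(t), \qquad [0.2]$$

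with $\kappa(x,t)=0$ for $t\notin I$. This is the general form [0.9] of Viollaz (1989). The number $m$ and the multipliers may depend on $n$, on $\rho$ and on the class below, but not on $x$ or on the sample. Multiplying $\rho$ by a constant does not change $f_n$.

Fix $s>0$ and $M>0$, let $k$ be the largest integer smaller than $s$, and for functions on $I$ set

$$\|g\|_{C^s}=\sum_{j=0}^k\|g^{(j)}\|_\infty+\sup_{x\ne y}\frac{|g^{(k)}(x)-g^{(k)}(y)|}{|x-y|^{s-k}}.$$

We shall often use that, for $0<\delta\le1$,

$$\|g^{(j)}\|_\infty\le K\delta^{-j}\ \ (0\le j\le k+1)\quad\text{implies}\quad\|g\|_{C^s}\le(k+3)K\delta^{-s}. \qquad [0.3]$$

Let $\mathcal F$ be the class of densities on $\mathbb R$ with $\|f|_I\|_{C^s}\le M$. As in Viollaz (1989), nothing is assumed outside $I$. Define

$$R(f_n)=\sup_{f\in\mathcal F}\ \sup_{x\in I}E_f[f_n(x)-f(x)]^2,\qquad R_n(\rho)=\inf_{m,\,(a_v)}R(f_n),\qquad h_n=n^{-1/(2s+1)}.$$

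The minimax risk over all estimators is of order $h_n^{2s}$ (see Farrell (1972) and Tsybakov (2009)). We call a sequence of estimators *rate optimal* if $R(f_n)=O(h_n^{2s})$.

The norm $\|\cdot\|_2$ refers to Lebesgue measure, and $\langle\cdot,\cdot\rangle$ is the inner product of $L^2_\rho$. The positive constants $c$, $C$, and those implicit in $\asymp$, depend only on $s$ and $M$. In arguments about a sequence of estimators they may also depend on the sequence, but never on $n$.

## 1. SOME RESULTS ABOUT SUMMATION KERNELS

### 1.1. Bias and Variance

For a kernel $\kappa$ define

$$Ag(x)=\int_I\kappa(x,t)g(t)\,dt,\qquad B=\sup_{\|g\|_{C^s}\le1}\|Ag-g\|_\infty,\qquad V=\sup_{x\in I}\int_I\kappa(x,t)^2dt.$$

**Lemma 1.1.1.** *We have $R(f_n)\asymp B^2+V/n$. Hence a sequence is rate optimal if and only if*

$$B=O(h_n^s),\qquad V=O(1/h_n). \qquad [1.1]$$

**Proof.** Clearly $R(f_n)\le M^2B^2+MV/n$. Let $c_0=\min\{M/2,1/4\}$. If $\|g\|_{C^s}\le1$, both functions $c_0(1\pm g)$ are restrictions of members of $\mathcal F$. The two biases differ by $2c_0(Ag-g)$, so $R(f_n)\ge c_0^2B^2$. If $f=c_0$ on $I$, Schwarz's inequality gives

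$$n\operatorname{Var}f_n(x)\ge c_0(1-2c_0)\int_I\kappa(x,t)^2dt.$$

Thus $R(f_n)\ge c_0V/(2n)$. ∎

### 1.2. The Large Multipliers

We first show that a small bias forces many multipliers to be large. Call an interval $J\subset I$ *regular* if its middle third carries at least one quarter of $\int_J\rho$.

**Lemma 1.2.1.** *There is $C_1=C_1(s)$ with the following property. If $C_1B\le\delta^s\le1$, and there are $N$ regular intervals of length $\delta$ with disjoint interiors, then $a_v\ge1/2$ for at least $N$ indices $v$.*

**Proof.** Fix a smooth function $\eta$ supported in $(0,1)$, with $0\le\eta\le1$ and $\eta=1$ on $[1/3,2/3]$. Let $\eta_1,\dots,\eta_N$ be its affine copies on the given intervals, and let $\mathcal E$ be their span. The orthogonal projection of $L^2_\rho$ onto $\mathcal E$ is

$$\Pi g=\sum_i\frac{\langle g,\eta_i\rangle}{\langle\eta_i,\eta_i\rangle}\eta_i .$$

Regularity gives $\|\Pi g\|_\infty\le4\|g\|_\infty$. By [0.3], $\|g\|_{C^s}\le C\delta^{-s}\|g\|_\infty$ for $g\in\mathcal E$. With $C_1=8C$ we obtain

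$$\|\Pi(Ag-g)\|_\infty\le\tfrac12\|g\|_\infty,\qquad g\in\mathcal E.$$

So the eigenvalues of $\Pi A$ on $\mathcal E$ lie within $1/2$ of one. This operator is self-adjoint in $L^2_\rho$, and therefore $\langle Ag,g\rangle\ge\frac12\langle g,g\rangle$ on $\mathcal E$.

If fewer than $N$ multipliers were at least $1/2$, some nonzero $g\in\mathcal E$ would be orthogonal to all the corresponding $p_v$. Then $\langle Ag,g\rangle=\sum a_v\langle g,p_v\rangle^2<\frac12\langle g,g\rangle$, a contradiction. ∎

**Lemma 1.2.2.** *If $a_v\ge1/2$ for all $v$ in a set $S$, then*

$$\Big\|\sum_{v\in S}p_v^2\rho\Big\|_2\le4\sqrt2\,V,\qquad |S|\le8V.$$

**Proof.** By orthonormality,

$$W(x):=\rho(x)\sum_va_v^2p_v(x)^2=\int_I\kappa(x,t)\kappa(t,x)\,dt .$$

Hence $W(x)^2\le V\int_I\kappa(t,x)^2dt$. Integrating in $x$ gives $\|W\|_2^2\le2V^2$. The first inequality follows, since $\sum_Sp_v^2\rho\le4W$. The second follows from the first, because each $p_v^2\rho$ has integral one. ∎

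### 1.3. A Consequence of the Recurrence Formula

Write the recurrence formula as $tp_v=r_{v+1}p_{v+1}+q_vp_v+r_vp_{v-1}$, with $r_v>0$. The passage from varying recurrence coefficients to arcsine laws used below is standard; compare Kuijlaars and Van Assche (1999).

**Proposition 1.3.1.** *Consider estimators [0.2] with weights $\rho_n$, for $n$ in an infinite set of integers. Suppose that there are sets $S_n$ and a point $x^*$ such that:*

*a) $a_v\ge1/2$ for $v\in S_n$, $|S_n|\ge c/h_n$, and $\min S_n\to\infty$;*

*b) for any choice of $v_n\in S_n$, every subsequence has a further subsequence along which $r_{v_n+j}\to r$ and $q_{v_n+j}\to q$ for each fixed integer $j$, where $r$ and $q$ do not depend on $j$ and $q-2r=x^*$.*

*Then $h_nV$ is unbounded.*

**Proof.** Along a subsequence as in b), the recurrence formula shows that $\int t^lp_{v_n}^2\rho_n$ tends to the constant term of $(q+rz+r/z)^l$. So the probability densities $p_{v_n}^2\rho_n$ converge in distribution to the arcsine law of $[x^*,x^*+4r]\subset I$, understood as a unit mass if $r=0$.

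For $0<d\le1$ this law gives the open interval $J_d=(x^*-d,x^*+d)$ mass at least $\frac2\pi\arcsin\sqrt{d/2}\ge\sqrt d/3$. It follows that

$$\liminf_n\ \min_{v\in S_n}\int_{J_d\cap I}p_v^2\rho_n\ge\sqrt d/3 .$$

Suppose that $h_nV$ is bounded. By Lemma 1.2.2 the functions $|S_n|^{-1}\sum_{S_n}p_v^2\rho_n$ are bounded in $L^2(I)$, so a subsequence converges weakly to some $g\in L^2(I)$. Then

$$\frac{\sqrt d}3\le\int_{J_d\cap I}g\le\sqrt{2d}\,\Big(\int_{J_d\cap I}g^2\Big)^{1/2},$$

which is false for small $d$. ∎

## 2. DENSITY ESTIMATORS WITH A FIXED WEIGHT

We use Rakhmanov's theorem: if $\rho>0$ a.e. on $I$, then $r_v\to1/2$ and $q_v\to0$. See Rakhmanov (1983) and Máté, Nevai and Totik (1985).

**Theorem 2.1.** *For every fixed weight $\rho$ and all $s,M>0$,*

$$n^{2s/(2s+1)}R_n(\rho)\to\infty .$$

**Proof.** Otherwise there are estimators satisfying [1.1] for infinitely many $n$. Divide $I$ into $N=\lfloor c/h_n\rfloor$ equal intervals, with $c$ so small that $\delta=2/N$ satisfies $C_1B\le\delta^s$.

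Let $\bar\rho_N$ be the step function obtained by averaging $\rho$ over these intervals. Since $\bar\rho_N\to\rho$ in $L^1$ and $\rho>0$ a.e., the ratio $\bar\rho_{3N}/\bar\rho_N$ tends to one in measure. On the middle third of an interval which is not regular, this ratio is less than $3/4$. Hence $N-o(N)$ of the intervals are regular.

By Lemma 1.2.1 there are at least $N-o(N)$ indices with $a_v\ge1/2$. Let $S_n$ be the larger half of them. Condition a) of Proposition 1.3.1 holds, and Rakhmanov's theorem gives b) with $x^*=-1$. This contradicts [1.1]. ∎

## 3. DENSITY ESTIMATORS DERIVED FROM JACOBI WEIGHTS WITH VARYING PARAMETERS

### 3.1. Introduction

Let $\rho$ be proportional to $(1-t)^\alpha(1+t)^\beta$. In Paragraphs 3.1–3.3 we assume $\alpha,\beta\ge0$. Put

$$\Lambda=\alpha+\beta+2,\qquad\sigma(t)=1-t^2,\qquad b(t)=\beta-\alpha-\Lambda t,\qquad Lg=\sigma g''+bg'.$$

Then $Lp_v=-\mu_vp_v$ with $\mu_v=v(v+\Lambda-1)$. In the Appendix we check that

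$$|\rho(t)p_v(x)p_v(t)|\le(2v+2)^{2\Lambda},\qquad x,t\in I. \qquad [3.1]$$

For $u>0$ and $x\in I$, the function

$$H_u(x,t)=\rho(t)\sum_{v=0}^\infty e^{-u\mu_v}p_v(x)p_v(t)$$

is a probability density in $t$, namely the transition density of the Jacobi diffusion (Karlin and McGregor (1960)). The integral operator $P_u$ with this kernel acts on polynomials as $e^{uL}$. By polynomial approximation,

$$P_ug=g+\int_0^uP_{u'}Lg\,du',\qquad g\in C^2(I). \qquad [3.2]$$

Let $w(\theta)$ be $(\theta-1)(2-\theta)$ times a polynomial of degree at most $k$, determined by

$$\int_1^2w(\theta)\,d\theta=1,\qquad\int_1^2\theta^jw(\theta)\,d\theta=0\quad(1\le j\le k).$$

This linear system has a positive definite matrix, so $w$ exists. For $\tau>0$ our multipliers are

$$a_v=\Psi(\tau\mu_v),\qquad\Psi(z)=\int_1^2w(\theta)e^{-\theta z}d\theta. \qquad [3.3]$$

We first study the untruncated kernel

$$\kappa_\infty(x,t)=\int_1^2w(\theta)H_{\theta\tau}(x,t)\,d\theta .$$

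By [3.1], the kernel $\kappa$ obtained by stopping at $v=m$ satisfies

$$\sup_{x,t\in I}|\kappa-\kappa_\infty|\le C\sum_{v>m}e^{-\tau v^2}(2v+2)^{2\Lambda}. \qquad [3.4]$$

Truncation changes $B$ and $\sqrt V$ by at most twice this amount.

### 3.2. Technical Lemmas

In this paragraph $0<\tau\le1/(2\Lambda)$. Define

$$\omega=\sqrt\tau+\Lambda\tau,\qquad\ell^2=\min_{t\in I}\big[2\tau\sigma(t)+\tau^2(b(t)+t)^2\big].$$

These play the roles of the largest and the smallest bandwidth of $\kappa_\infty$. Since $b(t)+t$ equals $-(2\alpha+1)$ at $t=1$ and $2\beta+1$ at $t=-1$, we have $0<\ell\le1$.

**Lemma 3.2.1.** *The kernel $\kappa_\infty$ satisfies $B\le C\omega^s$. Moreover, for each integer $j\ge1$,*

$$\int_I(t-x)^{2j}H_u(x,t)\,dt\le C_j\,\omega^{2j},\qquad 0<u\le2\tau,\ x\in I. \qquad [3.5]$$

**Proof.** Fix $x$, let $g(t)=(t-x)^{2j}$, and write $y^{2j}=\max_{u\le2\tau}P_ug(x)$ with $y\ge0$. Since $|b|\le2\Lambda$,

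$$Lg(t)\le C_j\big(|t-x|^{2j-2}+\Lambda|t-x|^{2j-1}\big).$$

From [3.2] and Hölder's inequality, $y^{2j}\le C_j\tau(y^{2j-2}+\Lambda y^{2j-1})$. Hence $y\le C_j\omega$, which proves [3.5].

Now let $\|g\|_{C^s}\le1$, and let $Q$ be the Taylor polynomial of degree $k$ of $g$ at $x$. Then $|g(t)-Q(t)|\le|t-x|^s$, so [3.5] with $2j\ge s$ gives $|A(g-Q)(x)|\le C\omega^s$.

The operator $L$ maps the polynomials of degree at most $k$ into themselves, with norm at most $C\Lambda$. As $P_u$ is a contraction in the uniform norm, Taylor's formula in $u$ yields

$$\Big\|P_uQ-\sum_{j=0}^k\frac{u^j}{j!}L^jQ\Big\|_\infty\le C(\Lambda u)^{k+1}.$$

Put $u=\theta\tau$ and integrate against $w$. We obtain $\|AQ-Q\|_\infty\le C(\Lambda\tau)^{k+1}\le C\omega^s$, because $\Lambda\tau\le1$ and $k+1\ge s$. Since $Q(x)=g(x)$, the lemma follows. ∎

The variance is controlled by an inequality in the unweighted space $L^2(I)$.

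**Lemma 3.2.2.** *Let $\gamma$ be a real linear function with slope $\gamma'$, and let $L_\gamma F=\sigma F''+\gamma F'$. For real $F\in C^2(I)$,*

$$\begin{aligned}\|F-\tau L_\gamma F\|_2^2\ \ge\ &\big(1+\tau(\gamma'+2)\big)\|F\|_2^2-\tau\big[(\gamma+2t)F^2\big]_{-1}^1\\&+\int_I\Big[\big(2\tau-\tau^2(\gamma'+1)\big)\sigma+\tau^2(\gamma+t)^2\Big]F'^2dt .\end{aligned}$$

**Proof.** Writing $L_\gamma F=(\sigma F')'+(\gamma+2t)F'$ and integrating by parts, we get

$$-2\int_IF\,L_\gamma F=2\int_I\sigma F'^2+(\gamma'+2)\|F\|_2^2-\big[(\gamma+2t)F^2\big]_{-1}^1 .$$

Next write $L_\gamma F=(\sigma F''-tF')+(\gamma+t)F'$. Twice the product of these two terms is $(\gamma+t)(\sigma F'^2)'$. Dropping the square of the first term and integrating by parts gives

$$\|L_\gamma F\|_2^2\ge\int_I\big[(\gamma+t)^2-(\gamma'+1)\sigma\big]F'^2 .$$

Insert both formulas in the expansion of $\|F-\tau L_\gamma F\|_2^2$. ∎

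**Lemma 3.2.3.** *The kernel $\kappa_\infty$ satisfies $V\le C/\ell$. The same is true if $w$ is replaced by $w'$.*

**Proof.** Let $g$ be a polynomial which is nonnegative on $I$. The polynomial $F=\int_0^\infty e^{-\theta}P_{\theta\tau}g\,d\theta$ satisfies $F-\tau LF=g$. Apply Lemma 3.2.2 with $\gamma=b$. The boundary term is $2\tau(\alpha F(1)^2+\beta F(-1)^2)\ge0$, so

$$\|g\|_2^2\ge\tfrac12\|F\|_2^2+\ell^2\|F'\|_2^2 .$$

Consequently

$$\|F\|_\infty^2\le\tfrac12\|F\|_2^2+2\|F\|_2\|F'\|_2\le4\ell^{-1}\|g\|_2^2 .$$

Since $H_u\ge0$,

$$\int_I|\kappa_\infty(x,t)|\,g(t)\,dt\le e^2\max_{[1,2]}|w|\ F(x)\le C\ell^{-1/2}\|g\|_2 .$$

Such polynomials $g$ are dense among the nonnegative functions of $L^2(I)$, and the bound on $V$ follows. Only the boundedness of $w$ was used. ∎

Letting $m\to\infty$ in [3.4] and using Lemma 1.1.1, we conclude that

$$R_n(\rho)\le C\Big(\omega^{2s}+\frac1{n\ell}\Big)\qquad\text{whenever }0<\tau\le\frac1{2\Lambda}. \qquad [3.6]$$

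### 3.3. The Order of the Risk for Ultraspherical Weights

**Theorem 3.3.1.** *Let $\rho(t)=(1-t^2)^\lambda$ and $\Lambda=2\lambda+2$. Uniformly in $\lambda\ge0$ and $n\ge1$,*

$$R_n(\rho)\asymp\begin{cases}(n\Lambda)^{-s/(s+1)},&\Lambda\le n^{1/(2s+1)},\\[2pt](\sqrt\Lambda/n)^{4s/(4s+1)},&n^{1/(2s+1)}\le\Lambda\le n^2,\\[2pt]1,&\Lambda\ge n^2.\end{cases}$$

**Proof.** *Upper bounds.* Here $\ell^2=\min\{2\tau,(\Lambda-1)^2\tau^2\}$.

In the first range take $\tau=\frac12(n\Lambda)^{-1/(s+1)}$. Then $\Lambda^2\tau\le1/2$, so $\omega\asymp\sqrt\tau$ and $\ell\asymp\Lambda\tau$.

In the second range take $\Lambda\tau=\frac12(\sqrt\Lambda/n)^{2/(4s+1)}$. Then $\Lambda\tau\le1/2\le\Lambda^2\tau$, so $\omega\asymp\Lambda\tau$ and $\ell\asymp\sqrt\tau$.

In both cases [3.6] gives the result. In the third range take $f_n=0$.

*Lower bounds.* Let the multipliers be arbitrary. We shall link the behaviour of the estimator at the centre with its behaviour at an end point.

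Let $U$ have density $\varphi(u)$ proportional to $(1-u^2)^{\lambda-1/2}$ on $(-1,1)$. Then $\varphi(0)\le C\sqrt\Lambda$, and

$$|\varphi(u)-\varphi(0)|\le C\Lambda^{3/2}u^2\quad(|u|\le\tfrac12),\qquad EU^{2j}=\frac{(1/2)_j}{(\lambda+1)_j}\le C_j\Lambda^{-j}, \qquad [3.7]$$

where $(y)_j=y(y+1)\cdots(y+j-1)$. For $Q_v=p_v/p_v(1)$, Gegenbauer's product formula (see Askey (1975)) states that

$$Q_v(x)Q_v(t)=E\,Q_v\big(xt+\sqrt{1-x^2}\sqrt{1-t^2}\,U\big).$$

Define $Tg(t)=E\,g(\sqrt{1-t^2}\,U)$. Taking $x=0$ gives $TQ_v=Q_v(0)Q_v$. Since each $Q_v$ is an eigenfunction of $A$, we obtain

$$Ag(0)=A(Tg)(1), \qquad [3.8]$$

first for polynomials and then for all continuous $g$.

Put $\varepsilon=C_2B^{1/s}$, with $C_2=C_2(s)$ large. Note that $B>0$, since $Ap_{m+1}=0$. If $\varepsilon>1$, then $R(f_n)\ge c$ and there is nothing to prove. Assume that $\varepsilon\le1$. We use [3.8] in both directions.

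(i) *Small bias at $0$ forces large variance at $1$.* Fix a smooth $\psi$ supported in $[-1,1]$, with $\psi(0)=1$ and $\int\psi=0$. Let $g(x)=\psi(x/\varepsilon)$. By [0.3], $Ag(0)\ge1-CB\varepsilon^{-s}\ge1/2$. If $y=\sqrt{1-t^2}\ge2\varepsilon$, then by [3.7]

$$|Tg(t)|=\Big|\int_{|u|\le\varepsilon/y}\psi(yu/\varepsilon)\,[\varphi(u)-\varphi(0)]\,du\Big|\le C\big(\sqrt\Lambda\,\varepsilon/y\big)^3 .$$

Also $|Tg|\le C$ everywhere. Hence $|Tg(t)|^2\le C\min\{1,(\Lambda\varepsilon^2/(1-t^2))^3\}$ on $I$, and $\|Tg\|_2^2\le C\Lambda\varepsilon^2$. By [3.8],

$$\tfrac14\le|A(Tg)(1)|^2\le CV\Lambda\varepsilon^2 .$$

(ii) *Small bias at $1$ forces large variance at $0$.* Let $g(x)=\exp(-\Lambda x^2/\varepsilon)$, so that

$$Tg(t)=E\exp\big(-(1-t^2)\Lambda U^2/\varepsilon\big),\qquad Tg(1)=1 .$$

By [3.7], $\|(Tg)^{(j)}\|_\infty\le C_jE(1+\Lambda U^2/\varepsilon)^j\le C_j\varepsilon^{-j}$. Thus [0.3] gives $A(Tg)(1)\ge1/2$. By [3.8],

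$$\tfrac14\le|Ag(0)|^2\le V\|g\|_2^2\le CV\sqrt{\varepsilon/\Lambda}.$$

From (i), (ii) and Lemma 1.1.1,

$$R(f_n)\ge c\Big(\varepsilon^{2s}+\frac1{n\Lambda\varepsilon^2}+\frac{\sqrt\Lambda}{n\sqrt\varepsilon}\Big).$$

For every $\varepsilon>0$, the sum of the first two terms is at least $(n\Lambda)^{-s/(s+1)}$, and the sum of the first and third is at least $(\sqrt\Lambda/n)^{4s/(4s+1)}$. This proves the lower bound in all three ranges. ∎

### 3.4. The Parameters Which Give the Best Rate

We now allow all parameters larger than $-1$. We need the following classical facts (see Szegő (1975), Chapter IV and Theorem 7.32.1). With $D=2v+\alpha+\beta$ and $v\ge2$,

$$r_v^2=\frac{4v(v+\alpha)(v+\beta)(v+\alpha+\beta)}{D^2(D^2-1)},\qquad q_v=\frac{\beta^2-\alpha^2}{D(D+2)}. \qquad [3.9]$$

If $\alpha\ge\max\{\beta,-1/2\}$, then $Q_v=p_v/p_v(1)$ and its derivatives attain their maximum modulus at $1$, and for $j\le v$

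$$Q_v^{(j)}(1)=\prod_{i=0}^{j-1}\frac{(v-i)(v+\alpha+\beta+1+i)}{2(\alpha+1+i)}. \qquad [3.10]$$

**Theorem 3.4.1.** *Let $\rho_n$ be the Jacobi weight with parameters $\alpha_n,\beta_n>-1$. Then $R_n(\rho_n)=O(n^{-2s/(2s+1)})$ if and only if, for large $n$,*

$$\alpha_n\asymp\beta_n\asymp n^{1/(2s+1)}. \qquad [3.11]$$

*Under [3.11], the multipliers [3.3] with $\tau=h_n^2$ give a rate optimal estimator whenever $m\ge C_0h_n^{-3/2}\sqrt{\log n}$. Here $C_0$ depends only on $s$ and on the constants in [3.11].*

**Proof.** *Sufficiency.* Under [3.11] we have $\Lambda\tau\asymp h_n$, so Paragraph 3.2 applies for large $n$, and $\omega\asymp h_n$. The linear functions $h_n(b(t)+t)$ have bounded slopes and are bounded away from zero at $t=\pm1$. Hence $\ell\ge ch_n$. By Lemmas 3.2.1 and 3.2.3, $\kappa_\infty$ satisfies [1.1].

The function $v^2/\log(2v+2)$ is increasing. So if $C_0$ is large, then for large $n$ we have $\tau v^2\ge4\Lambda\log(2v+2)$ for all $v>m$. The right-hand side of [3.4] is then at most $C4^{-\Lambda}$, which is smaller than any power of $h_n$. The truncated kernel therefore satisfies [1.1] too.

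*Necessity.* Suppose that [1.1] holds and [3.11] fails. Passing to a subsequence, and reflecting $I$ if necessary, we may assume that

$$\alpha_n\ge\beta_n,\qquad h_n\alpha_n\to\alpha^*,\qquad h_n\beta_n\to\beta^*,$$

where the limits lie in $[0,\infty]$, and $\beta^*=0$ or $\alpha^*=\infty$.

We claim that there are sets $S_n$ with

$$a_v\ge\tfrac12\ \ (v\in S_n),\qquad|S_n|\ge c/h_n,\qquad\min S_n\ge c/h_n, \qquad [3.12]$$

and with $\max S_n\le C/h_n$ if $\alpha^*>0$.

If $\alpha^*=0$, then $(\log\rho_n)'=o(1/h_n)$ uniformly on $[-1/2,1/2]$. For any fixed $K$ and large $n$, all subintervals of length $Kh_n$ are therefore regular. Take $K$ large, apply Lemma 1.2.1 and keep the larger half of the indices.

If $\alpha^*>0$, let $1\le v\le\alpha_n$. Each factor in [3.10] is at most $2v$, so $\|Q_v\|_{C^s}\le Cv^s$ by [0.3]. With the convention $a_v=0$ for $v>m$,

$$|a_v-1|=|AQ_v(1)-Q_v(1)|\le C(h_nv)^s .$$

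Thus $S_n=\{v:c/h_n\le v\le3c/h_n\}$ will do when $c$ is small. This proves the claim.

It remains to verify condition b) of Proposition 1.3.1. Let $v_n\in S_n$.

Suppose that $\beta^*=0$. Then $\beta_n/v_n\to0$. Along any subsequence on which $\alpha_n/(2v_n+\alpha_n+\beta_n)\to\theta$, formula [3.9] gives $r=(1-\theta^2)/2$ and $q=-\theta^2$. So b) holds with $x^*=-1$.

Suppose that $\alpha^*=\infty$. Passing once more to a subsequence, we may assume that $(\beta_n-\alpha_n)/(\alpha_n+\beta_n)$ has a limit $x^*$. Since $v_n/\alpha_n\to0$, formula [3.9] gives $r=0$ and $q=x^*$, whatever the choice of $v_n$.

In both cases Proposition 1.3.1 contradicts [1.1]. ∎

The estimator just constructed has many more than $1/h_n$ terms. This cannot be avoided.

**Theorem 3.4.2.** *Every rate optimal sequence of estimators [0.2] with Jacobi weights satisfies $m\ge ch_n^{-3/2}=cn^{3/(4s+2)}$ for large $n$.*

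**Proof.** By Theorem 3.4.1, [3.11] holds. Let $\varepsilon=Kh_n$ with $K$ a large constant, $d=4\varepsilon$, and $J=[-1+d,1-d]$. The weight is log-concave, so its minimum on $J$ is attained at an end point of $J$. By reflection we may take this point to be $1-d$.

Write $\kappa(1,t)=Q(t)\rho(t)$, where $Q$ has degree at most $m$. With $\psi$ as in Theorem 3.3.1, the function $g(t)=\psi((1-t)/\varepsilon)$ satisfies $Ag(1)\ge1/2$. It is bounded and vanishes on $I$ outside $[1-\varepsilon,1]$. Hence, for large $n$,

$$\max_{[1-\varepsilon,1]}|Q\rho|\ge c/\varepsilon\ge1 .$$

On the other hand, $\rho(1-d)\|Q\|_{L^2(J)}\le\sqrt V$. Expansion in the Legendre polynomials of $J$ gives $\max_J|Q|\le(m+1)\|Q\|_{L^2(J)}$. Chebyshev's inequality for the growth of a polynomial outside an interval gives $\max_I|Q|\le e^{2m\sqrt d}\max_J|Q|$, because $\cosh(2\sqrt d)\ge1/(1-d)$ for $d\le1/2$. Finally, for $1-\varepsilon\le t\le1$,

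$$\rho(t)/\rho(1-d)\le4^{-\alpha_n}e^{\beta_nd}\le C4^{-\alpha_n}.$$

Combining these bounds,

$$4^{\alpha_n}\le C(m+1)e^{2m\sqrt d}\,h_n^{-1/2}.$$

Since $\alpha_n\ge c/h_n$ and $d\asymp h_n$, this forces $m\ge ch_n^{-3/2}$. ∎

**Corollary 3.4.3.** *Let $a_v=\phi(v/m)$, where $\phi$ is a fixed function on $[0,1]$ with $\phi\ge1/2$ near zero. Then no choice of $m$, $\alpha_n$ and $\beta_n$ gives a rate optimal Jacobi estimator. This applies in particular to the partial sums and to the Cesàro means $\phi(y)=1-y$.*

**Proof.** Lemma 1.2.2 and [1.1] would give $m=O(1/h_n)$, contrary to Theorem 3.4.2. ∎

### 3.5. Asymptotic Variance and Distribution

**Theorem 3.5.1.** *Assume that $h_n\alpha_n\to\alpha^*$ and $h_n\beta_n\to\beta^*$, with $0<\alpha^*,\beta^*<\infty$, and let $f_n$ be the estimator of Theorem 3.4.1. Put*

$$b^*(x)=\beta^*(1-x)-\alpha^*(1+x),\qquad\Gamma(x)=\frac1{2\pi}\int_{\mathbb R}\big|\Psi\big((1-x^2)\xi^2+ib^*(x)\xi\big)\big|^2d\xi .$$

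*Then $\Gamma$ is finite, positive and continuous on $[-1,1]$. For every $f\in\mathcal F$,*

$$nh_n\operatorname{Var}f_n(x)\to f(x)\Gamma(x)\qquad\text{uniformly for }x\in[-1,1].$$

*At every $x\in[-1,1]$ with $f(x)>0$, the distribution of $\sqrt{nh_n}\,[f_n(x)-Ef_n(x)]$ tends to $N(0,f(x)\Gamma(x))$.*

**Proof.** The truncation error is $O(4^{-\Lambda})$, so we may work with $\kappa_\infty$. Write $h=h_n$, let $x_n\to x$ in $I$, and put

$$F(t)=\kappa_\infty(x_n,t),\qquad K_n(y)=hF(x_n+hy),$$

with $F=0$ outside $I$. We show that $K_n$ converges in $L^2(\mathbb R)$.

*Compactness.* We have $F=\rho G$, where $G=\sum_va_vp_v(x_n)p_v$ is smooth on $I$ by [3.1] and Markov's inequality. For large $n$, therefore, $F\in C^2(I)$ and $F(\pm1)=0$. Since $(\sigma\rho)'=b\rho$,

$$\rho LG=(\sigma F)''-(bF)'=L_\gamma F+(\Lambda-2)F,\qquad\gamma(t)=-b(t)-4t .$$

As $w(1)=w(2)=0$, we have $z\Psi(z)=\int_1^2w'(\theta)e^{-\theta z}d\theta$. Hence

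$$F-\tau L_\gamma F=\big(1+\tau(\Lambda-2)\big)F+\int_1^2w'(\theta)H_{\theta\tau}(x_n,\cdot)\,d\theta .$$

By Lemma 3.2.3 the right-hand side has squared $L^2$ norm $O(1/h)$. Apply Lemma 3.2.2. The boundary term vanishes and the coefficient of $\|F\|_2^2$ is positive. The coefficient of $F'^2$, divided by $h^2$, tends uniformly to $2\sigma+b^{*2}$, which is positive on $I$. Thus $\|F'\|_2^2\le Ch^{-3}$.

It follows that $K_n$ and $K_n'$ are bounded in $L^2(\mathbb R)$, and so $K_n$ is uniformly bounded. By [3.5], $\int y^2|K_n(y)|\,dy\le C$. The sequence $(K_n)$ is therefore relatively compact in $L^2(\mathbb R)$.

*The limit.* Fix $\xi$, and let

$$g(t)=e^{-i\xi(t-x_n)/h},\qquad z=(1-x^2)\xi^2+ib^*(x)\xi .$$

Direct differentiation gives $\tau Lg(t)=-zg(t)+O(|t-x_n|)+o(1)$, uniformly on $I$. By [3.2] and [3.5], the function $\chi_n(\theta)=P_{\theta\tau}g(x_n)$ satisfies $\chi_n(0)=1$ and $\chi_n'=-z\chi_n+o(1)$, uniformly on $[0,2]$. Hence $\chi_n(\theta)\to e^{-\theta z}$, and

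$$\int K_n(y)e^{-i\xi y}dy=\int_1^2w(\theta)\chi_n(\theta)\,d\theta\to\Psi(z).$$

So $K_n$ converges in $L^2(\mathbb R)$ to the function $K_x$ with this Fourier transform. By Plancherel's theorem $\|K_x\|_2^2=\Gamma(x)$, and this number is positive because $\Psi(0)=1$.

*Conclusion.* Since $f$ is continuous on $I$,

$$nh\operatorname{Var}f_n(x_n)=\int K_n(y)^2f(x_n+hy)\,dy+O(h)\to f(x)\Gamma(x).$$

This holds for every sequence $x_n\to x$, and so does $\|K_n\|_2^2\to\Gamma(x)$. As $I$ is compact, the convergence is uniform and $\Gamma$ is continuous.

Finally, the summands in [0.2] are $O(1/h)$, while their sum has standard deviation of order $\sqrt{n/h}$ when $f(x)>0$. Since $nh\to\infty$, Lindeberg's condition holds. ∎

**Remark 3.5.1.** The proof identifies the kernel estimator which this series estimator imitates. Where $b^*(x)=0$, the kernel $K_x$ is a signed mixture of centred normal densities. At $x=1$ it is the one-sided kernel $(2\alpha^*)^{-1}w(-y/(2\alpha^*))$, supported on $[-4\alpha^*,-2\alpha^*]$. A single sequence of multipliers produces the whole passage from a symmetric kernel to a boundary kernel.

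**Remark 3.5.2.** For integer $s$, the class $A_{s\gamma}$ of Viollaz (1989) is contained in some class $\mathcal F$, by his Proposition 3.6.1 and Appendix B. Theorem 3.4.1 therefore gives uniformly on $[-1,1]$ the rate which his Theorem 3.6.1 gives at each fixed interior point.

**Remark 3.5.3.** We have not determined the order of $R_n(\rho)$ for all unequal parameters, nor how close a fixed non-Jacobi weight can come to the best rate. A factor $\sqrt{\log n}$ separates the two bounds on the number of terms. The estimator of Theorem 3.4.1 uses the value of $s$, and it need not be a probability density.

## APPENDIX. PROOF OF THE BOUND [3.1]

By reflection assume $\alpha\ge\beta\ge0$, and normalize $\rho$ to have integral one. The function $(1-t)^\alpha(1+t)^\beta$ is at most $2^{\alpha+\beta}$ on $I$ and at least $2^{-\alpha-\beta}$ on $[-1/2,1/2]$. Hence $\rho\le4^\Lambda$.

The classical formulas for the norm and the end point value of a Jacobi polynomial give

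$$\|p_v\|_\infty^2=p_v(1)^2=\frac{2v+\Lambda-1}{\Lambda-1}\,\frac{(\Lambda-1)_v(\alpha+1)_v}{v!\,(\beta+1)_v}\le(2v+1)\Big[\frac{(\Lambda)_v}{v!}\Big]^2 .$$

Since $\Lambda-1\ge1$, Bernoulli's inequality yields

$$\frac{(\Lambda)_v}{v!}=\prod_{i=1}^v\Big(1+\frac{\Lambda-1}i\Big)\le(v+1)^{\Lambda-1}.$$

Thus $\|p_v\|_\infty^2\le(v+1)^{2\Lambda}$, and [3.1] follows. ∎
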